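# DUALITY GAPS AND THE SIZE OF CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a dichotomy for every class of closed convex constraints that contains the linear ones and is stable under affine substitutions. Consider the feasible programs made of a linear objective, affine equations and one full-dimensional limit of constraints of the class. Either a bounded number of facial reduction steps closes all their duality gaps, or every convex body can be approximated by a single constraint of the class. In the first case, formulations of the perfect matching and traveling salesman polytopes on $n$ nodes need $2^{cn}$ constraints, whatever the number of variables. So do relaxations of Max-3SAT on $n$ variables that improve on the ratio $7/8$ by a fixed amount. The constant $c>0$ depends on the class and on that amount. The first case includes every class whose limits have no duality gap, such as the convex polynomial constraints of bounded degree.

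**Keywords.** Duality gap, property $\mathcal D$, facial reduction, extended formulations, Sherali–Adams hierarchy.

**MSC 2020.** 90C25, 90C46, 90C27, 52A20.

## 1. Introduction

Let $C\subset\mathbb R^d$ be closed and convex, let $L$ be an affine subspace that meets $C$, and let $f$ be linear. We consider the program

$$(P)\qquad \mathrm{Inf}\,\{f(x)\,:\,x\in C\cap L\}.$$

Write $L^\circ$ for the space of affine functions vanishing on $L$. The Lagrangian dual of $(P)$ is

$$(D_0)\qquad \mathrm{Sup}\,\{\inf\nolimits_C\,(f+\ell)\,:\,\ell\in L^\circ\}.$$

By Champion's theorem [5, Theorem 2.6], the two values agree for every $f$ exactly when the function $\delta_C+d(\cdot,L)$ has his property $\mathcal D(0)$.

When they differ, the standard remedy is facial reduction [3]. A *reduction of length* $r$ is a sequence $C=F_0\supset\dots\supset F_r$ with $F_j=F_{j-1}\cap\{\ell_j=0\}$, where $\ell_j\in L^\circ$ is non-negative on $F_{j-1}$ and may be zero. It leads to the stronger dual

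$$(D_r)\qquad \mathrm{Sup}\,\{\inf\nolimits_{F_r}(f+\ell)\,:\,\ell\in L^\circ,\ (F_j)\text{ a reduction of length }r\}.$$

One always has $\mathrm{Sup}(D_r)\le \mathrm{Inf}(P)$.

Rockafellar [19], Kummer [14], Auslender [1] and Champion [5] found classes of constraints for which no constraint qualification is needed. Convex polynomial inequalities are a basic example. Semidefinite constraints behave in the opposite way: they produce gaps that no bounded number of reductions can close. One would like to know whether this can be avoided by modelling. Is there a class with a well-behaved duality theory which, with additional variables, describes hard convex sets by few constraints?

We settle this when the good behaviour is required to persist under limits. Call *gap order* of a class the least $r$ such that $(D_r)$ is exact for all full-dimensional limits of its members. Theorem 5.1 shows that there are only two possibilities for a class stable under affine substitutions.

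- If the gap order is finite, the class needs $2^{\Omega(n)}$ constraints for the matching polytope, for the traveling salesman polytope, and for beating a random assignment on Max-3SAT or Max-3XOR by a fixed amount. For Max-Cut the corresponding bound is $2^{n^{\Omega(1)}}$. Variables and affine equations are not counted, and the constants depend on the class and the accuracy.
- If the gap order is infinite, any convex body is approximated arbitrarily well by one constraint.

For linear constraints, such lower bounds come from [24, 9, 21, 6, 13]. Two recent preprints give near-exponential [12] and exponential [25] bounds for linear and semidefinite formulations, so we claim no novelty in the case of half-spaces. What is new is that the bounds hold for every class of finite gap order, with no algebraic structure and no limit on the dimension, and that the approximation bounds hold for no other class.

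In §2 we characterize finite gap order by the absence of large, nearly diagonal slack matrices. Section 3 derives from this a dimension-free splitting property, which is the heart of the proof. The lower bounds follow in §4. The main theorem is stated and compared with earlier work in §5.

## 2. The gap order of a class of constraints

**Definition 2.1.** *A* class *is a family $\mathcal C$ of nonempty closed convex subsets of the spaces $\mathbb R^d$, $d\geq0$, which contains the closed half-spaces and all nonempty preimages of its members under affine maps. We write $\overline{\mathcal C}$ for the family of sets with nonempty interior that are Painlevé–Kuratowski limits of sequences in $\mathcal C$.*

*The* gap order *of $\mathcal C$ is the least $r$ such that $\mathrm{Sup}(D_r)=\mathrm{Inf}(P)$ for all feasible programs $(P)$ with $C\in\overline{\mathcal C}$. It is infinite if there is no such $r$.*

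*The class is* universal *if for every nonempty compact convex $S\subset\mathbb R^d$ and every $\varepsilon>0$ there is $C\in\mathcal C$ with $S\subset C\subset\{d(\cdot,S)\le\varepsilon\}$.*

To a nonempty closed convex set $C$ we attach the closed convex cone $K=K(C)$ generated by $\{1\}\times C$. Then $C=\{z:(1,z)\in K\}$, and the dual cone $K^*$ identifies with the affine functions that are non-negative on $C$. We write $u\preceq v$ when $v-u\in K$. For $y\in K$ we set

$$\|h\|_y:=\sup\{|\ell(h)|\,:\,\ell\in K^*,\ \ell(y)\le1\}\in[0,+\infty].$$

This is a seminorm on the subspace where it is finite. By the bipolar theorem, for $0\le t<\infty$,

$$\|h\|_y\le t\iff -ty\preceq h\preceq ty. \tag{2.1}$$

**Definition 2.2.** *An $s$-*frame *of $C$ consists of $u_1,\dots,u_s\in K$ and $\ell_1,\dots,\ell_s\in K^*$ such that $\ell_i(u_i)=1$ for all $i$, and $\ell_i(u_j)\le 1/s$ for $i\ne j$.*

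An $s$-frame contains an $s'$-frame for every $s'\le s$.

**Lemma 2.3.** *If for every $s$ some member of $\mathcal C$ has an $s$-frame, then $\mathcal C$ is universal.*

*Proof.* It is enough to approximate a nonempty polytope $S=\{p_1\ge0,\dots,p_r\ge0\}$. We scale the affine functions $p_j$ so that $\sum_jp_j\le1$ on $S$.

For $s>r$, take $C\in\mathcal C$ with an $s$-frame and keep $r+1$ of its pairs, indexed by $0,\dots,r$. Let $\lambda_j\ge0$ be the first coordinate of $u_j$. We may assume that some $\lambda_j$ is positive, at the price of replacing $1/s$ by $2/s$: add to $u_0$ a small multiple of a point of $\{1\}\times C$ and rescale $\ell_0$. After renumbering, and scaling all the $u_j$ by one factor and all the $\ell_j$ by its inverse, we have $\lambda_0=1=\max_j\lambda_j$.

Put $p_0:=1-\sum_{j\ge1}\lambda_jp_j$, and define an affine map $\Phi$ by

$$(1,\Phi(x))=\sum_{j=0}^rp_j(x)\,u_j .$$

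All the $p_j$ are non-negative on $S$, so $C_s:=\Phi^{-1}(C)$ contains $S$ and belongs to $\mathcal C$. Applying $\ell_i$ shows that every $x\in C_s$ satisfies

$$p_i(x)\ \ge\ -\frac2s\Big(1+2\sum_{j=1}^r|p_j(x)|\Big),\qquad 1\le i\le r.$$

The function $\min_{i\geq1}p_i$ is negative on the compact set $\{d(\cdot,S)=\varepsilon\}$. Hence $C_s$ misses this set for large $s$. Being convex, $C_s$ then lies in $\{d(\cdot,S)\le\varepsilon\}$. □

**Lemma 2.4.** *If $C$ has a chain $F_1\supsetneq\dots\supsetneq F_s$ of nonempty faces, then it has an $s$-frame.*

*Proof.* Choose $z_s\in F_s$, and $z_j\in F_j\setminus F_{j+1}$ for $j<s$. Let $u_s=(1,z_s)$ and let $\ell_s$ be the first coordinate.

Suppose that the pairs of index $i>j$ have been built. Take $u_j=\lambda(1,z_j)$, with $\lambda>0$ so small that $\ell_i(u_j)\le1/s$ for all $i>j$. The vector $y:=\sum_{i>j}u_i$ is a positive multiple of $(1,y')$ for some $y'\in F_{j+1}$.

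If $\|u_j\|_y$ were finite, (2.1) would give $t(1,y')-(1,z_j)\in K$ for some $t>1$. Then $y'$ would be a proper convex combination of $z_j$ and a point of $C$, which forces $z_j\in F_{j+1}$. So $\|u_j\|_y=\infty$, and some $\ell\in K^*$ satisfies $\ell(y)\le1$ and $\ell(u_j)\ge s$. We take $\ell_j=\ell/\ell(u_j)$. □

**Theorem 2.5.** *For a class $\mathcal C$ the following are equivalent:*

1. *$\mathcal C$ has finite gap order;*
2. *$\mathcal C$ is not universal;*
3. *for some $s\ge2$, no member of $\mathcal C$ has an $s$-frame.*

*Proof.* The implication (2) ⇒ (3) is Lemma 2.3.

(3) ⇒ (1). Let $C\in\overline{\mathcal C}$ be the limit of $C_j\in\mathcal C$. We first check that $K(C_j)\to K(C)$. The lower limit is a closed cone containing $\{1\}\times C$, so it contains $K(C)$. Conversely, let $u$ be a cluster point of vectors $u_j\in K(C_j)$, and let $z_j\in C_j$ tend to $z\in C$. The vectors $u_j+\varepsilon(1,z_j)$ have first coordinate at least $\varepsilon$. Normalizing them gives $u+\varepsilon(1,z)\in K(C)$ for all $\varepsilon>0$, whence $u\in K(C)$.

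The dual cones therefore converge too [20, Corollary 11.35]. An $(s+1)$-frame of $C$ would thus yield an $s$-frame of $C_j$ for large $j$. By Lemma 2.4, a chain of nonempty faces of $C$ has at most $s$ members.

Now let $F$ be a face reached by a reduction. If $L$ misses $\mathrm{ri}\,F$, some $\ell\in L^\circ$ is positive on $\mathrm{ri}\,F$ [18, Theorem 11.2]. The reduction then continues to a strictly smaller face, which still contains $C\cap L$. So after at most $s-1$ steps we have $L\cap\mathrm{ri}\,F\neq\emptyset$, and Lagrangian duality holds on $F$ [18, Theorem 28.2]. The gap order is at most $s-1$.

(1) ⇒ (2). If $\mathcal C$ is universal, then $\overline{\mathcal C}$ contains every positive semidefinite cone. We use a familiar pattern of semidefinite programs (see [16]). Given $r$, let $n=r+3$, and minimize $f(X)=X_{n-2,n}$ over the positive semidefinite matrices of order $n$ such that

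$$X_{11}=0,\qquad X_{jj}=X_{j-1,n}\quad(2\le j\le n-2).$$

The first $n-2$ rows of a feasible matrix vanish, so $\mathrm{Inf}(P)=0$.

For $i\le r$, let $G_i$ be the face on which the first $i$ rows vanish. A linear function is unbounded below on $G_i$ if it involves some $X_{jn}$ with $i<j<n$ but does not involve $X_{nn}$. Hence an element of $L^\circ$ that is non-negative on $G_i$ is, on $G_i$, a multiple of $X_{i+1,i+1}$. Every reduction of length $r$ thus ends at some $G_i$ with $i\le r$. On that face $f+\ell$ involves $X_{n-2,n}$ for every $\ell\in L^\circ$. Therefore $\mathrm{Sup}(D_r)=-\infty$. □

## 3. Convex sets without large frames

In this section $s\ge2$ is fixed, and $K=K(C)$ for a set $C$ with no $s$-frame. All constants are independent of $C$ and of its dimension. Finite sets carry the uniform probability unless another one is specified.

**Lemma 3.1.** *If $u_1,\dots,u_q\in K$ have sum $y$, then $\sum_j\|u_j\|_y\le s^3$.*

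*Proof.* Otherwise there are $\ell_j\in K^*$ with $\ell_j(y)\le1$ and $\Sigma:=\sum_j\ell_j(u_j)>s^3$. Draw $s$ independent indices $j_1,\dots,j_s$, each equal to $j$ with probability $\ell_j(u_j)/\Sigma$. For the indices that can occur, put $v_j=u_j/\ell_j(u_j)$.

For $a\neq b$, the mean of $\ell_{j_a}(v_{j_b})$ given $j_a$ is at most $\ell_{j_a}(y)/\Sigma\le1/\Sigma$. So in some outcome the sum of these non-negative numbers over all $a\ne b$ is at most $s^2/\Sigma<1/s$. That outcome is an $s$-frame. □

The next lemma is an analogue, for the order $\preceq$, of outlier removal in Euclidean space [8].

**Lemma 3.2.** *Let $X$ be finite, $z:X\to K$ and $H>0$. There is $\psi:X\to[0,1]$ such that*

$$\Pr[\psi<1]\le s^3/H\qquad\text{and}\qquad \psi(x)z(x)\preceq H\,\mathbb E[\psi z]\quad\text{for all }x.$$

*Proof.* Start from $\psi_0=1$ and define

$$y_j=\mathbb E[\psi_jz],\qquad \psi_{j+1}(x)=\min\{1,\,H/\|z(x)\|_{y_j}\}.$$

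If $\psi_j>0$, then each $\|z(x)\|_{y_j}$ is finite, so $\psi_{j+1}>0$. If $\psi_j\le\psi_{j-1}$, then $y_j\preceq y_{j-1}$, so $\psi_{j+1}\le\psi_j$. Hence $(\psi_j)$ decreases to some $\psi$.

At a point where $\psi_{j+1}<1$ we have $H=\|\psi_{j+1}z\|_{y_j}\le\|\psi_jz\|_{y_j}$. Lemma 3.1 then gives

$$H\Pr[\psi_{j+1}<1]\le\mathbb E\|\psi_jz\|_{y_j}\le s^3 .$$

These events increase to $\{\psi<1\}$, which proves the first claim. The second follows by passing to the limit in $\psi_{j+1}(x)z(x)\preceq Hy_j$. □

The following proof adapts Pisier's submultiplicativity argument for spaces that do not contain $\ell_1^n$ uniformly [17].

**Lemma 3.3.** *There is $\theta=\theta(s)\in\,]0,1[$ with the following property. If $y\in K$, $N=s^j$ with $j\geq1$, and $h$ is a map on $\{\pm1\}^N$ with $\|h(x)\|_y<\infty$ for all $x$, then*

$$\frac1N\sum_{a=1}^N\big\|\mathbb E_x[x_ah(x)]\big\|_y^2\ \le\ \theta^{2j}\,\mathbb E_x\|h(x)\|_y^2 .$$

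*Proof.* Set $\zeta=1/(4s)$, $\xi=2^{-s-1}\zeta^2/s$ and $\theta^2=1-\xi$.

Suppose that the inequality fails for $j=1$, and normalize $\mathbb E\|h\|_y^2=1$. Each $\|\mathbb E[x_ah]\|_y$ is at most $1$, so each exceeds $1-s\xi$. After changing the signs of some coordinates, we find $\ell_a\in K^*$ with $\ell_a(y)\le1$ and $\mathbb E[x_a\ell_a(h)]>1-s\xi$. Expanding the squares gives

$$\mathbb E(\ell_a(h)-x_a)^2\le2s\xi,\qquad \mathbb E(\|h\|_y-1)^2\le2s\xi .$$

The cube has $2^s$ points, so $|\ell_a(h(x))-x_a|\le\zeta$ and $\|h(x)\|_y\le1+\zeta$ for every $x$.

Let $x^b$ have coordinate $b$ equal to $1$ and all the others equal to $-1$. By (2.1), $u_b:=(1+\zeta)y+h(x^b)$ lies in $K$. Moreover $\ell_b(u_b)\ge1/2$, and $\ell_a(u_b)\le2\zeta$ for $a\ne b$. Dividing $u_b$ by $\ell_b(u_b)$ produces an $s$-frame, a contradiction.

For $j>1$, index the coordinates by pairs $(a,b)$ with $a\le s$ and $b\le s^{j-1}$. Put

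$$g_a(x)=\mathbb E_{\epsilon\in\{\pm1\}^s}\big[\epsilon_a\,h\big((\epsilon_{a'}x_{a'b})_{a',b}\big)\big].$$

The case $j=1$, applied for each $x$, gives $\frac1s\sum_a\mathbb E\|g_a\|_y^2\le\theta^2\,\mathbb E\|h\|_y^2$. Also $\mathbb E[x_{ab}g_a]=\mathbb E[x_{ab}h]$. We conclude by applying the induction hypothesis to the mean of $g_a$ given the row $(x_{ab})_b$, together with Jensen's inequality. □

A *gauge* is the maximum $\varphi$ of finitely many elements of $K^*$. It is sublinear, non-negative on $K$ and non-decreasing for $\preceq$. For a map $z$ from a finite set to $K$ we write

$$|z|_\varphi:=\big(\mathbb E\,\varphi(z)^2\big)^{1/2}.$$

This quantity is subadditive and monotone, and conditional expectations do not increase it.

**Definition 3.4.** *A* gadget *consists of finite sets $A,X,W$ and probability measures $\mu_{a,w}$ on $X$, for $a\in A$ and $w\in W$. It is $\eta$-*splitting *for $K$ if, for every $z:X\to K$, there are maps $z_*:A\to K$ and $z_w:A\to K$ ($w\in W$) such that*

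$$\mu_{a,w}(z)=z_*(a)+z_w(a),\qquad |z_*|_\varphi\le|z|_\varphi,\qquad |z_w|_\varphi\le\eta\,|z|_\varphi$$

*for all $a$, $w$ and all gauges $\varphi$. Here $\mu(z)$ denotes the mean of $z$ under $\mu$.*

Thus the means $\mu_{a,w}(z)$ share a common part in $K$, and the remainders are small and also lie in $K$.

The *index gadget* of size $N$ has $A=\{1,\dots,N\}$, $X=\{\pm1\}^N$ and $W=\{\pm1\}$, with $\mu_{a,w}$ uniform on $\{x:x_a=w\}$.

**Proposition 3.5.** *There is $p=p(s)\ge1$ such that, for each $\eta\in\,]0,1/2]$, the index gadget of some size $N=N(s,\eta)\le\eta^{-p}$ is $\eta$-splitting for $K$. Moreover, one can take $z_*(a)=\mu_{a,-1}(\omega_az)$ for some functions $\omega_a:X\to[0,1]$.*

*Proof.* Let $H=16s^3/\eta^2$, let $j$ be the least integer with $\theta^jH\le\eta/8$, and put $N=s^j$. Then $N\le\eta^{-p}$ for a suitable $p(s)$.

Given $z$, take $\psi$ from Lemma 3.2 and set

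$$y=\mathbb E[\psi z],\qquad h_a=\mathbb E[x_a\psi z],\qquad\gamma_a=\|h_a\|_y .$$

We have $y+wh_a=\mu_{a,w}(\psi z)\in K$ for $w=\pm1$, so $\gamma_a\le1$. Since $\|\psi z\|_y\le H$ everywhere, Lemma 3.3 gives

$$(\mathbb E_a\gamma_a^2)^{1/2}\le\eta/8. \tag{3.1}$$

Put $t_a=\min\{1,2\gamma_a\}$ and $z_*(a)=(1-t_a)(y-h_a)$. This has the required form, with $\omega_a=(1-t_a)\psi$. Also $z_*(a)\preceq(1-t_a)(1+\gamma_a)y\preceq y$ and $\varphi(y)\le|z|_\varphi$, so $|z_*|_\varphi\le|z|_\varphi$.

We claim that

$$0\preceq y+wh_a-z_*(a)\preceq4\gamma_ay. \tag{3.2}$$

For $w=-1$ the middle term is $t_a(y-h_a)$, and $0\preceq y-h_a\preceq2y$. For $w=1$ it is $t_ay+(2-t_a)h_a$. If $t_a=2\gamma_a$, we use $-\gamma_ay\preceq h_a\preceq\gamma_ay$. If $t_a=1$, we use $0\preceq y+h_a\preceq2y\preceq4\gamma_ay$. This proves (3.2).

Finally let

$$z_w(a):=\big(y+wh_a-z_*(a)\big)+\mu_{a,w}\big((1-\psi)z\big)\in K.$$

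Then $\mu_{a,w}(z)=z_*(a)+z_w(a)$. The last term above is dominated by $2\,\mathbb E[1_{\{\psi<1\}}z]$. By Cauchy–Schwarz, its gauge is at most $2(s^3/H)^{1/2}|z|_\varphi=\frac\eta2|z|_\varphi$. Together with (3.1) and (3.2), this gives $|z_w|_\varphi\le\eta|z|_\varphi$. □

We need a second gadget for matchings. Let $V$ be a set of $2^{N+1}+1$ nodes. The *matching gadget* of size $N$ is defined as follows.

- $A$ is the family of subsets $U\subset V$ with $|U|=2^N$.
- An element of $X$ is an ordered triple of distinct nodes, called *ports*, together with a perfect matching of the other nodes.
- $W$ is the group of vectors of even weight in $\{0,1\}^3$.
- $\mu_{U,w}$ is uniform on the elements of $X$ in which no edge leaves $U$, and the $i$-th port lies in $U$ exactly when $w_i=1$.

The permutations of $V$ that preserve $U$ act transitively on the support of $\mu_{U,w}$.

**Proposition 3.6.** *For $\eta\in\,]0,1]$, the matching gadget of size $N=N(s,\eta/4)$ is $\eta$-splitting for $K$.*

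*Proof.* Let $z:X\to K$, and fix $w\in W\setminus\{0\}$. Let $T$ be a uniformly random bijection from $(\{\pm1\}^N\times\{1,2\})\cup\{\infty\}$ onto $V$.

For $x\in\{\pm1\}^N$ define $M(T,x)\in X$ as follows. The two ports with $w_i=1$ are $T(x,1)$ and $T(x,2)$, in this order. The remaining port is $T(\infty)$. The edges are the pairs $\{T(x',1),T(x',2)\}$ with $x'\ne x$. For a uniform index $a\le N$, independent of $T$, put

$$U=\{T(x,i)\,:\,x_a=1,\ i=1,2\}.$$

By symmetry, $U$ is uniform on $A$, and $M(T,x)$ is uniform on $X$ for each $x$. If $x$ is drawn uniformly subject to $x_a=1$, the law of $M(T,x)$ given $U$ is $\mu_{U,w}$. If it is drawn subject to $x_a=-1$, that law is $\mu_{U,0}$.

For each $T$, apply Proposition 3.5 to $x\mapsto z(M(T,x))$, and take conditional expectations given $U$. We obtain functions $\omega^w_U:X\to[0,1]$ and maps $b_w,b'_w:A\to K$ such that

$$\mu_{U,0}(z)=\mu_{U,0}(\omega^w_Uz)+b_w(U),\qquad \mu_{U,w}(z)=\mu_{U,0}(\omega^w_Uz)+b'_w(U),$$

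with $|b_w|_\varphi,|b'_w|_\varphi\le\frac\eta4|z|_\varphi$. Here $\omega^w_U$ is the mean of $\omega_a(x)$ given $U$ and $M(T,x)$, when $x$ is drawn subject to $x_a=-1$.

The three common parts are reweightings of the same measure, so we can combine them. Let $\omega_U=\min_{w\ne0}\omega_U^w$ and set

$$z_*(U)=\mu_{U,0}(\omega_Uz),\qquad z_0(U)=\mu_{U,0}((1-\omega_U)z),$$

$$z_w(U)=b'_w(U)+\mu_{U,0}((\omega^w_U-\omega_U)z)\qquad(w\neq0).$$

These vectors lie in $K$ and satisfy the identity of Definition 3.4. Moreover $z_0\preceq\sum_{w\ne0}b_w$ and $z_w\preceq b'_w+z_0$, so $|z_w|_\varphi\le\eta|z|_\varphi$ for every $w\in W$. Finally $z_*(U)\preceq\mu_{U,0}(z)$ and $\mathbb E_U\,\mu_{U,0}$ is uniform, so $|z_*|_\varphi\le|z|_\varphi$. □

## 4. Formulations in a class of finite gap order

We now fix a class $\mathcal C$ of finite gap order and an integer $s$ as in Theorem 2.5. A *$\mathcal C$-system of size* $k\ge1$ is a set

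$$Q=L\cap C_1\cap\dots\cap C_k\subset\mathbb R^d,$$

where $L$ is affine, $C_i\in\mathcal C$, and $d$ is arbitrary.

We use $m$ independent copies of a gadget, and write $\mu_{a,w}=\bigotimes_j\mu_{a_j,w_j}$ for $a\in A^m$ and $w\in W^m$. For $\sigma\in(W\cup\{*\})^m$, let $|\sigma|$ be the number of entries different from $*$. Let $1_\sigma$ be the indicator of the set of $w$ that agree with $\sigma$ on those entries.

In both our gadgets, $W$ is a power of the two-element group. A *pseudo-distribution of degree* $R$ on $W^m$ is a family of probability measures $\pi_J$ on $W^J$, for $|J|\le R$, with consistent marginals. It defines a linear functional $\Lambda$ on the functions on $W^m$. If a character depends on a set $J$ of at most $R$ coordinates, $\Lambda$ gives it its mean under $\pi_J$. All other characters get the value $0$.

Thus $\Lambda$ agrees with $\pi_J$ on functions of the coordinates in $J$. Since $1_\sigma$ is an average of signed characters,

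$$|\Lambda(1_\sigma)|\le1\ \text{ for all }\sigma,\qquad\Lambda(1_\sigma)\ge0\ \text{ if }|\sigma|\le R. \tag{4.1}$$

**Proposition 4.1.** *Take one of the two gadgets, and assume that it is $\eta$-splitting for every $K(C)$ with $C\in\mathcal C$. Let $Q$ be a $\mathcal C$-system of size $k$ and let $z:X^m\to Q$. For $a\in A^m$, let $f_a$ be an affine function that is non-negative on $Q$ and satisfies $f_a\circ z\le B$. Assume that*

$$g(w):=\mu_{a,w}(f_a\circ z)$$

*does not depend on $a$. Then every pseudo-distribution of degree $R$ satisfies*

$$\Lambda(g)\ \ge\ -kB\sum_{t>R}\binom mt\big(|W|\,\eta\big)^t .$$

*Proof.* Replace $\mathbb R^d$ by the affine hull of the points $z(x)$. The sets $C_i$ remain in $\mathcal C$, they now have a common interior point, and $L$ is the whole space. By [18, Corollary 16.4.1] we can write

$$f_a=\sum_{i=1}^k\ell_{i,a},\qquad \ell_{i,a}\in K(C_i)^*.$$

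This is the usual factorization of slack functions [24]. Put $\hat z=(1,z)$ and $\varphi_i=\max_a\ell_{i,a}$. All the terms of the sum are non-negative at $\hat z(x)$, so $\varphi_i(\hat z)\le B$.

Fix $i$. We claim that every $u:X^m\to K(C_i)$ admits maps $u_\sigma:A^m\to K(C_i)$ with

$$\mu_{a,w}(u)=\sum_\sigma1_\sigma(w)\,u_\sigma(a),\qquad|u_\sigma|_{\varphi_i}\le\eta^{|\sigma|}\,|u|_{\varphi_i}. \tag{4.2}$$

For $m=1$ this is Definition 3.4. For $m>1$, split $u(\cdot,x')$ for each $x'\in X^{m-1}$. This gives vectors $u_{\sigma_1}(a_1,x')\in K(C_i)$ with

$$\mathbb E_{a_1,x'}\,\varphi_i(u_{\sigma_1}(a_1,x'))^2\le\eta^{2|\sigma_1|}\,|u|_{\varphi_i}^2 .$$

Apply the induction hypothesis to each map $u_{\sigma_1}(a_1,\cdot)$ and average over $a_1$. This proves (4.2).

Let $\hat z^{\,i}_\sigma$ be the maps obtained from $u=\hat z$. Applying $\ell_{i,a}$, summing over $i$ and averaging over $a$, we get

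$$g=\sum_\sigma c_\sigma1_\sigma,\qquad c_\sigma=\sum_{i=1}^k\mathbb E_a\,\ell_{i,a}\big(\hat z^{\,i}_\sigma(a)\big)\in\big[0,\ kB\eta^{|\sigma|}\big].$$

There are $\binom mt|W|^t$ patterns with $|\sigma|=t$, so the result follows from (4.1). □

We first treat constraint satisfaction, in the model of [6]. A problem is given by a finite set of Boolean predicates. An instance on $n$ variables is a function $I:\{\pm1\}^n\to[0,1]$, obtained by averaging predicates applied to tuples of variables.

A *$\mathcal C$-relaxation of size* $k$ consists of a $\mathcal C$-system $Q$ of size $k$, points $z(x)\in Q$ for $x\in\{\pm1\}^n$, and affine functions $f_I$ with $f_I(z(x))=I(x)$. The system and the points do not depend on the instance. The value of $I$ is $\mathrm{val}(I)=\sup_Qf_I$.

For $R$ at least the arity of the predicates, the Sherali–Adams value $\mathrm{SA}_R(I)\le1$ is the maximum of $\Lambda(I)$ over pseudo-distributions of degree $R$.

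**Theorem 4.2.** *There is $\kappa\in\,]0,1]$, depending only on $\mathcal C$, with the following property. Let $I$ be an instance on $m$ variables, with predicates of arity at most $R\le m$. Assume that*

$$\beta:=\frac{6m}R\Big(\frac mn\Big)^\kappa\le\frac12 .$$

*Then for every $\mathcal C$-relaxation of size $k$ on $n$ variables there is an instance $I'$ with*

$$\max I'=\max I\qquad\text{and}\qquad\mathrm{val}(I')\ge\mathrm{SA}_R(I)-k\beta^R .$$

*Proof.* Take $\kappa=1/p$ and $\eta=(m/n)^\kappa\le1/12$. Proposition 3.5 provides an $\eta$-splitting index gadget of size $N\le n/m$. Arrange $mN$ of the variables in $m$ blocks $(x_{j,1},\dots,x_{j,N})$, and give the value $1$ to the others.

As in [6], we plant copies of $I$. For $a\in A^m$ let $I_a(x)=I(x_{1,a_1},\dots,x_{m,a_m})$, and put $v=\max_a\mathrm{val}(I_a)$. If $v\ge1$ there is nothing to prove. Otherwise Proposition 4.1 applies with $f_a=v-f_{I_a}$, $B=1$ and $g=v-I$. It gives

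$$v-\mathrm{SA}_R(I)\ \ge\ -k\sum_{t>R}\Big(\frac{2e\eta m}{R}\Big)^t\ \ge\ -k\beta^R .\qquad\square$$

In particular, fix $I$ and let $n\to\infty$. Then $\mathcal C$-relaxations of size at most $n^b$ inherit, in the limit, every gap of the Sherali–Adams relaxation of any admissible constant degree $R>b/\kappa$.

We turn to matchings. For a vector $y$ indexed by the edges of the complete graph, $y(\delta(U))$ is the sum of its entries over the edges leaving $U$. The proof uses parity constraints on an expander, as in [11] and, for extension complexity, [10].

**Theorem 4.3.** *There is $c>0$, depending only on $\mathcal C$, such that the following holds for all large even $n$. Let $S$ be an affine image of a $\mathcal C$-system of size $k$. Assume that $S$ contains the incidence vectors of all perfect matchings on $n$ nodes, and that $y(\delta(U))\ge1/2$ for all $y\in S$ and all odd sets $U$. Then $k\ge2^{cn}$.*

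*Proof.* There is $\alpha>0$ such that, for every large even $m$, some connected cubic graph $G$ on $m$ vertices has this property: deleting any set $J$ of at most $\alpha m$ vertices leaves a component with more than $m/2$ vertices. Indeed, there are cubic graphs whose edge expansion is at least an absolute constant $h>0$ [2]. If all components of $G-J$ had at most $m/2$ vertices, we would have $h(m-|J|)\le3|J|$.

Put $\eta=10^{-1/\alpha}$ and take the $\eta$-splitting matching gadget of Proposition 3.6, on a node set $V$. Let $m$ be the largest even integer with $m|V|\le n$. Give each vertex $v$ of $G$ its own copy $V_v$ of $V$, and number the three edges at $v$. The unused nodes are matched once and for all.

An element $x\in X^m$ defines a perfect matching: keep the edges inside each $V_v$, and for each edge of $G$ join the two corresponding ports. Let $z(x)$ be a point of the system that maps to this matching.

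Fix a vertex $v_0$. An element $a=(U_v)\in A^m$ defines the odd set

$$U(a)=(V_{v_0}\setminus U_{v_0})\cup\bigcup_{v\neq v_0}U_v .$$

Let $f_a$ be the pull-back to the system of $y\mapsto y(\delta(U(a)))-1/2$. It is non-negative on the system, and $f_a\circ z\le n$.

For $w\in W^m$, label the three half-edges at $v$ by $w_v$ if $v\ne v_0$, and by $w_{v_0}+(1,1,1)$ if $v=v_0$. Call an edge of $G$ *bad* if its two labels differ, and let $b(w)$ be the number of bad edges. On the support of $\mu_{a,w}$, the edges of the matching that leave $U(a)$ correspond exactly to the bad edges. Hence $g=b-1/2$.

We now build a pseudo-distribution of degree $R=\lfloor\alpha m\rfloor$ with $\Lambda(b)=0$. The sum of all labels is odd, so $b(w)$ is odd. Adding a vector of weight two to $w_v$ switches the status of two chosen edges at $v$. Since $G$ is connected, for each edge $e$ the set $W_e$ of those $w$ whose only bad edge is $e$ is nonempty.

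For $|J|\le R$, choose an edge $e$ in the large component of $G-J$. Let $\pi_J$ be the marginal on $W^J$ of the uniform measure on $W_e$. If $e'$ is another edge of that component, switching along a path inside the component gives a bijection $W_e\to W_{e'}$ that does not change the coordinates in $J$. So $\pi_J$ does not depend on $e$.

If $J\subset J'$, the large component of $G-J'$ lies in that of $G-J$. The marginals are therefore consistent. Under $\pi_{\{u,v\}}$, an edge $uv$ is never bad. Thus $\Lambda(b)=0$.

Proposition 4.1 now gives

$$\frac12\ \le\ kn\sum_{t>R}\binom mt4^t\eta^t\ \le\ kn\,5^m\eta^{\alpha m}\ =\ kn\,2^{-m}.$$

Since $|V|$ depends only on $s$, the result follows. □

## 5. Duality gap and size of convex programs

We use two published lower bounds for the Sherali–Adams hierarchy (see also [13, §1.1]). For every $\varepsilon>0$ there is $\alpha>0$ such that the following instances exist on $m$ variables, for all large $m$.

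- Instances of Max-3XOR and Max-3SAT with maximum at most $1/2+\varepsilon$ and $7/8+\varepsilon$ respectively, and with $\mathrm{SA}_R\ge1-\varepsilon$ for $R=\lceil\alpha m\rceil$ (Grigoriev [11], Schoenebeck [23]).
- An instance of Max-Cut with maximum at most $1/2+\varepsilon$, and with $\mathrm{SA}_R\ge1-\varepsilon$ for $R=\lceil m^\alpha\rceil$ (Charikar, Makarychev and Makarychev [7]).

**Theorem 5.1.** *Every class $\mathcal C$ falls under exactly one of the following cases.*

**i.** *$\mathcal C$ has finite gap order. Then for every $\varepsilon>0$ there is $c=c(\mathcal C,\varepsilon)>0$ such that, for all large $n$:*

- *(a) neither the perfect matching polytope on $n$ nodes ($n$ even) nor the traveling salesman polytope on $n$ nodes is an affine image of a $\mathcal C$-system of size less than $2^{cn}$;*
- *(b) every $\mathcal C$-relaxation of Max-3SAT (resp. Max-3XOR) on $n$ variables of size at most $2^{cn}$ gives a value at least $1-\varepsilon$ to some instance with maximum at most $7/8+\varepsilon$ (resp. $1/2+\varepsilon$);*
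- *(c) every $\mathcal C$-relaxation of Max-Cut on $n$ vertices of size at most $2^{n^c}$ gives a value at least $1-\varepsilon$ to some instance with maximum at most $1/2+\varepsilon$.*

**ii.** *$\mathcal C$ has infinite gap order. Then $\mathcal C$ is universal. In particular, for all $n$ and $\varepsilon>0$, each of the three problems above has a $\mathcal C$-relaxation of size one with $\mathrm{val}(I)\le\max I+\varepsilon$ for every instance $I$.*

*Proof.* i. The perfect matching polytope satisfies $y(\delta(U))\ge1$ for odd $U$, so Theorem 4.3 applies to it. The traveling salesman polytope on $n$ nodes has a face that maps linearly onto the perfect matching polytope on $\Omega(n)$ nodes [24]. Passing to a face only adds an affine equation to the system. This proves (a).

For (b) and (c), take the instances quoted above with $\varepsilon/2$ in place of $\varepsilon$. In (b), let $m=\lfloor n/N_0\rfloor$, where the constant $N_0$ satisfies $6\alpha^{-1}N_0^{-\kappa}\le1/2$. In (c), let $m=\lfloor n^{\kappa/3}\rfloor$, so that $\beta\le6n^{-\kappa/3}$. In both cases $\beta\le1/2$ for large $n$. Theorem 4.2 then gives an instance of value at least $1-\varepsilon$ as soon as $k\le\frac\varepsilon2\,2^R$. It remains to note that $R=\Omega(n)$ in (b) and $R=n^{\Omega(1)}$ in (c).

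ii. Universality is Theorem 2.5. Let $z(x)$ list the values at $x$ of all the predicates on all tuples of variables. Each instance is then a convex combination of coordinates of $z(x)$. Take for $Q$ a member of $\mathcal C$ that contains the convex hull of the points $z(x)$ and lies within distance $\varepsilon$ of it. □

We close with examples and with a comparison to earlier work.

- **Convex polynomials.** The sets $\{p\le0\}$, with $p$ convex of degree at most a fixed $q\geq1$, form a class of gap order $0$. To see this, let $\{p_j\le0\}$ converge to a set $C$ with nonempty interior. After normalizing the coefficients, a subsequence of $(p_j)$ tends to a convex polynomial $p\ne0$ with $p\le0$ on $C$. Hence $p$ is negative somewhere. Since $\{p<0\}\subset C$, we get $C=\{p\le0\}$. The absence of a gap then follows from [5, Proposition 3.4 and Theorem 4.1].

- **Classes with gaps.** Case i also covers the closed convex sets described by at most $b$ polynomial inequalities of degree at most $q$, convex or not. This includes second-order cones of any dimension and hyperbolicity cones of bounded degree. Indeed, the boundary of a planar member lies on a curve of degree at most $bq$, so such members cannot approach a polygon with more than $bq$ sides. Case i covers as well the affine preimages of arbitrary closed convex subsets of a fixed $\mathbb R^b$, such as exponential and power cones. They have no $(b+2)$-frame, because the matrix of a frame is strictly diagonally dominant and hence invertible. By Theorem 2.5(3), finitely many classes of finite gap order can be mixed.

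- **The role of limits.** Feasible programs with analytic convex constraints have no gap [14, 19]. Nevertheless these constraints form a universal class: the sets $\{\sum_{j\le r}e^{-tp_j}\le r\}$ tend to the polytope $\{p_1,\dots,p_r\ge0\}$ as $t\to\infty$. So the passage to limits in Definition 2.1 cannot be omitted. Case ii counts constraints only, and says nothing about the cost of evaluating one.

- **Earlier lower bounds.** For half-spaces, (a) is Rothvoss's theorem [21], with an approximate version in [4]. Statement (c) and a weakly exponential form of (b) are due to Kothari, Meka and Raghavendra [13]. The semidefinite bounds of [15, 12, 25] count the order of the matrices. They do not contain Theorem 5.1, where a constraint may have any dimension and need not be semidefinite representable. Saunderson [22] showed that products of cones with short chains of faces cannot exactly represent certain non-polyhedral cones. Theorem 5.1 gives quantitative bounds, for polytopes and for approximations, when the chains stay short under limits.

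- **Sharpness.** The rate in (b) is optimal up to the constant $c$, since the simplex on all $2^n$ assignments is an exact relaxation. Our proof gives a constant that decreases very quickly with $s$, and we do not know the true dependence.
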